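\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\SetKwInput{kwInit}{Initialization}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\renewcommand{\v}[1]{{\bm{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\PE}{{\mathcal{P}^{\mathrm{E}}}}
\newcommand{\PCVaR}{{\mathcal{P}^{\CVaR}}}
\DeclareMathOperator{\proj}{proj}

\title{A Short Convergence Proof for a Stochastic Primal-Dual Method\\ with Conditional Value at Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
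Madavan and Bose showed that a stochastic primal-dual subgradient method reaches expected suboptimality and constraint violation $\eta/\sqrt{K}$ in $K$ iterations, with no a priori bound on the multipliers. Their result covers convex programs whose objective and constraints are expectations or conditional values at risk (CVaR). We give a short proof of it, with the same algorithm, assumptions and constants. The proof tracks one scalar sequence, of the kind used in drift-plus-penalty analysis. Completing a square shows that this sequence dominates both the error in its own increment and the constraint violation, so a single linear recursion yields every bound. The argument also removes the restriction on the step sizes and a factor equal to the number of constraints.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the risk-sensitive convex program
\begin{align*}
\begin{aligned}
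\PCVaR: \quad & \underset{\v{x}\in\Xset}{\text{minimize}} && F(\v{x}) := \CVaR_\alpha[f_\omega(\v{x})],\\
& \text{subject to} && G^i(\v{x}) := \CVaR_{\beta^i}[g^i_\omega(\v{x})]\le 0, \quad i=1,\dots,m.
\end{aligned}
\end{align*}
Here $\Xset\subseteq\Rset^n$ is closed and convex, $\omega$ is random, and the risk levels $\alpha,\beta^1,\dots,\beta^m$ lie in $[0,1)$. The functions $f_\omega$ and $g^i_\omega$ are convex on $\Xset$ and integrable in $\omega$ at each point. Bold symbols such as $\v{G}$, $\v{g}_\omega$ and $\v{\beta}$ collect the $m$ components. As in \cite{RU}, the conditional value at risk of an integrable random variable $\xi$ is
\begin{align}
\CVaR_\delta[\xi] := \inf_{u\in\Rset}\Big\{u+\frac{1}{1-\delta}\,\E\big[(\xi-u)^+\big]\Big\}.
\label{eq:cvar}
\end{align}
When all risk levels vanish, the problem becomes
\begin{align*}
\begin{aligned}
\PE: \quad & \underset{\v{x}\in\Xset}{\text{minimize}} && F(\v{x}) := \E[f_\omega(\v{x})],\\
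& \text{subject to} && G^i(\v{x}) := \E[g^i_\omega(\v{x})]\le 0, \quad i=1,\dots,m.
\end{aligned}
\end{align*}

Madavan and Bose \cite{MB} solve both problems by alternating projected stochastic subgradient steps on the Lagrangian. Their main result is an explicit $O(1/\sqrt K)$ guarantee, stated for $\PE$ in \cite[Theorem 2.2]{MB} and for $\PCVaR$ in \cite[Theorem 3.1]{MB}. The difficulty is that the error of a primal step grows with $\|\v{z}_k\|^2$, where $\v{z}_k$ is the current multiplier, and the algorithm places no bound on $\v{z}_k$.

We handle this difficulty by following one number $V_k$. It combines the distance to a primal optimizer, $\E\|\v{z}_k\|^2$, the accumulated objective gap and a constant. The accumulated gap can be negative, but an observation of Neely \cite{Neely} bounds it below by a linear function of $\E\v{z}_k$. With the right constant, $V_k$ therefore dominates $\E\|\v{z}_k\|^2$ and satisfies a closed linear recursion. It also dominates the two errors we want to bound.

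Section \ref{sec:exp} proves the result for $\PE$ and compares the argument with earlier ones. Section \ref{sec:cvar} obtains the result for $\PCVaR$ by substitution. The proofs use only the subgradient inequality, nonexpansiveness of projections, and the inequalities of Jensen and Cauchy--Schwarz.

\section{The method for \texorpdfstring{$\PE$}{PE} and its analysis}
\label{sec:exp}

Algorithm \ref{alg} is the method of \cite{MB}, written with projections. The samples $\omega_1,\omega_{3/2},\omega_2,\dots$ are independent copies of $\omega$, and $\|\cdot\|$ is the Euclidean norm. We write $\nabla f_\omega(\v{x})$ and $\nabla g^i_\omega(\v{x})$ for the subgradients that the algorithm selects. Functions and selections are jointly measurable in $(\omega,\v{x})$.

\begin{algorithm}[ht]
\kwInit{Fix $\v{x}_1\in\Xset$ and step sizes $\gamma_k>0$. Set $\v{z}_1=0$.}
\For{$k\ge1$}{
$\v{x}_{k+1}\gets\proj_\Xset(\v{x}_k-\gamma_k\v{s}_k)$, where $\v{s}_k:=\nabla f_{\omega_k}(\v{x}_k)+\sum_{i=1}^m z_k^i\nabla g^i_{\omega_k}(\v{x}_k)$\;
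$\v{z}_{k+1}\gets(\v{z}_k+\gamma_k\v{h}_k)^+$, where $\v{h}_k:=\v{g}_{\omega_{k+1/2}}(\v{x}_{k+1})$\;
}
\caption{The primal-dual method of Madavan and Bose.}
\label{alg}
\end{algorithm}

Let $\Lcal(\v{x},\v{z}):=F(\v{x})+\v{z}^\top\v{G}(\v{x})$ be the Lagrangian. Put $\nabla F(\v{x}):=\E[\nabla f_\omega(\v{x})]$ and $\nabla G^i(\v{x}):=\E[\nabla g^i_\omega(\v{x})]$. Averaging the subgradient inequality over $\omega$ shows that these are subgradients of $F$ and $G^i$.

\begin{assumption}
\label{as:exp}
The following hold, with (a)--(c) required for all $\v{x}\in\Xset$ and all $i$.
\begin{enumerate}[label=(\alph*)]
\item $\|\nabla F(\v{x})\|\le C_F$ and $\|\nabla G^i(\v{x})\|\le C_G^i$.
\item $\E\|\nabla f_\omega(\v{x})\|^2\le C_F^2+\sigma_F^2$ and $\E\|\nabla g^i_\omega(\v{x})\|^2\le (C_G^i)^2+(\sigma_G^i)^2$.
\item $\E|g^i_\omega(\v{x})|^2\le (D_G^i)^2$.
\item There are $\v{x}_\star\in\Xset$ and $\v{z}_\star\in\Rset^m_+$ such that
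\begin{align}
\v{G}(\v{x}_\star)\le0, \qquad F(\v{x}_\star)\le F(\v{x})+\v{z}_\star^\top\v{G}(\v{x})\quad\text{for all }\v{x}\in\Xset.
\label{eq:mult}
\end{align}
\end{enumerate}
\end{assumption}

These conditions follow from \cite[Assumption 2.1]{MB} with the same constants. In place of (b), that assumption bounds the variances by $\sigma_F^2$ and $(\sigma_G^i)^2$, which together with (a) gives (b). In place of (d), it asks for a saddle point:
\[
\Lcal(\v{x}_\star,\v{z})\le\Lcal(\v{x}_\star,\v{z}_\star)\le\Lcal(\v{x},\v{z}_\star)\quad\text{for all }(\v{x},\v{z})\in\Xset\times\Rset^m_+.
\]
Letting $z^i\to\infty$ gives the first half of \eqref{eq:mult}, and taking $\v{z}=0$ gives the second. By \eqref{eq:mult}, the optimal value is $p_\star:=F(\v{x}_\star)$.

With $\bone$ the vector of ones, set
\begin{align}
P_1:=2\|\v{x}_1-\v{x}_\star\|^2+4\|\bone+\v{z}_\star\|^2,
\label{eq:P1}
\end{align}
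and let $P_2,P_3$ be any constants with
\begin{align}
P_2\ge 12C_F^2+8\sigma_F^2+2\|\v{D}_G\|^2,\qquad P_3\ge 12\|\v{C}_G\|^2+8\|\v{\sigma}_G\|^2.
\label{eq:P23}
\end{align}
The values used in \cite{MB}, namely $P_2=8(4C_F^2+\sigma_F^2)+2\|\v{D}_G\|^2$ and $P_3=8m(4\|\v{C}_G\|^2+\|\v{\sigma}_G\|^2)$, satisfy \eqref{eq:P23}.

\begin{theorem}[Convergence for $\PE$]
\label{thm:exp}
Let Assumption \ref{as:exp} hold, and run Algorithm \ref{alg} with any positive step sizes. Put $S_K:=\sum_{k=1}^K\gamma_k$, $A_K:=\sum_{k=1}^K\gamma_k^2$ and $\bar{\v{x}}_{K+1}:=S_K^{-1}\sum_{k=1}^K\gamma_k\v{x}_{k+1}$. Then
\begin{align}
\max\Big\{\E[F(\bar{\v{x}}_{K+1})]-p_\star,\ \sum_{i=1}^m\big(\E[G^i(\bar{\v{x}}_{K+1})]\big)^+\Big\}
\le\frac{(P_1+P_2A_K)\,e^{P_3A_K}}{4S_K}.
\label{eq:main}
\end{align}
In particular, if $P_3A_K<1$, then $\E[F(\bar{\v{x}}_{K+1})]-p_\star$ and each $\E[G^i(\bar{\v{x}}_{K+1})]$ are at most
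\begin{align}
\frac{1}{4S_K}\cdot\frac{P_1+P_2A_K}{1-P_3A_K}.
\label{eq:MB}
\end{align}
For $\gamma_k=\gamma/\sqrt K$ with $P_3\gamma^2<1$, this bound equals $\eta/\sqrt K$, where $\eta:=\frac{P_1+P_2\gamma^2}{4\gamma(1-P_3\gamma^2)}$.
\end{theorem}

The last two assertions are \cite[Theorem 2.2]{MB}. The proof there builds on Xu's analysis \cite{Xu}. It derives an inequality valid at every primal-dual comparison point, evaluates it at $\v{z}_\star$ to bound $\E\|\v{z}_k\|^2$ by a separate induction, and substitutes that bound back. It then evaluates the result at $0$ for the objective and at unit shifts of $\v{z}_\star$ for the constraints. Boob, Deng and Lan \cite{BDL} and Yan and Xu \cite{YX} also work with free comparison points, for other algorithms on compact domains. The proof below has no free comparison point and no separate stage for bounding the multipliers.

The nearest precedent for our argument is the drift-plus-penalty analysis of Neely \cite{Neely}. From it we borrow the idea of adding the objective to the drift of $\|\v{z}_k\|^2$, as well as inequalities \eqref{eq:queue} and \eqref{eq:regret} below; see \cite[(23) and (33)]{Neely}. Yu and Neely \cite[Lemmas 5--9]{YN} use the same ideas together with a primal distance term. Both papers minimize a subproblem exactly at each step, so their drift bounds have no error proportional to $\|\v{z}_k\|^2$, and they finish by solving a quadratic inequality. Neely and Yu \cite[Section VI]{NY} treat a subgradient method with a linearized dual update, also assuming that a multiplier exists. What we add is the choice of the sequence \eqref{eq:V} and the square \eqref{eq:square}, which handle the growing error and the constraint violation at once. The recursion that results is classical in stochastic approximation \cite{RS}.

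Another line of work controls unbounded iterates by modifying the algorithm, through anchoring \cite{NO,AMW} or a regularized dual update \cite{YLL}. Those analyses rely on the added terms, which Algorithm \ref{alg} does not have.

\subsection{Proof of Theorem \ref{thm:exp}}

Let $R_k:=\sum_{j<k}\gamma_j\big(\E[F(\v{x}_{j+1})]-p_\star\big)$ and
\begin{align}
V_k:=2\,\E\|\v{x}_k-\v{x}_\star\|^2+2\,\E\|\v{z}_k\|^2+4R_k+4\|\bone+\v{z}_\star\|^2,
\label{eq:V}
\end{align}
so that $V_1=P_1$. The argument has three parts.
\begin{enumerate}[label=(\alph*)]
\item We bound the increment of $V_k$ from above:
\begin{align}
V_{k+1}-V_k\le\gamma_k^2\big(P_2+P_3\,\E\|\v{z}_k\|^2\big).
\label{eq:upper}
\end{align}
\item We bound $V_k$ from below:
\begin{align}
V_k\ge\E\|\v{z}_k\|^2+4\,\E[\bone^\top\v{z}_k].
\label{eq:lower}
\end{align}
\item We solve the resulting recursion.
\end{enumerate}

\noindent\emph{$\bullet$ Step (a) -- Proof of \eqref{eq:upper}:}
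Given the past, the mean of $\v{s}_k$ is a subgradient of $\Lcal(\cdot,\v{z}_k)$ at $\v{x}_k$. Also $\Lcal(\v{x}_\star,\v{z}_k)\le p_\star$, because $\v{x}_\star$ is feasible. Given the past and $\omega_k$, the mean of $\v{h}_k$ is $\v{G}(\v{x}_{k+1})$. Since projections are nonexpansive, expanding the squares gives\footnote{All expectations are finite. Each $\v{h}_k$ is square integrable, hence so is each $\v{z}_k$, and then so are $\v{s}_k$ (by \eqref{eq:moments}) and $\v{x}_k$. The functions $F$ and $G^i$ are Lipschitz by Assumption \ref{as:exp}(a).}
\begin{align*}
\E\|\v{x}_{k+1}-\v{x}_\star\|^2&\le\E\|\v{x}_k-\v{x}_\star\|^2+2\gamma_k\,\E[p_\star-\Lcal(\v{x}_k,\v{z}_k)]+\gamma_k^2\,\E\|\v{s}_k\|^2,\\
\E\|\v{z}_{k+1}\|^2&\le\E\|\v{z}_k\|^2+2\gamma_k\,\E[\v{z}_k^\top\v{G}(\v{x}_{k+1})]+\gamma_k^2\,\E\|\v{h}_k\|^2.
\end{align*}
Inserting these in \eqref{eq:V}, we get
\begin{align}
V_{k+1}-V_k\le4\gamma_k\,\E[\Lcal(\v{x}_{k+1},\v{z}_k)-\Lcal(\v{x}_k,\v{z}_k)]+2\gamma_k^2\,\E\big[\|\v{s}_k\|^2+\|\v{h}_k\|^2\big].
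\label{eq:drift}
\end{align}
The vector $\v{d}_k:=\nabla F(\v{x}_{k+1})+\sum_i z_k^i\nabla G^i(\v{x}_{k+1})$ is a subgradient of $\Lcal(\cdot,\v{z}_k)$ at $\v{x}_{k+1}$, and $\|\v{x}_{k+1}-\v{x}_k\|\le\gamma_k\|\v{s}_k\|$. The difference of Lagrangians in \eqref{eq:drift} is thus at most $\gamma_k\|\v{d}_k\|\|\v{s}_k\|\le\frac{\gamma_k}{2}(\|\v{d}_k\|^2+\|\v{s}_k\|^2)$, and so
\begin{align}
V_{k+1}-V_k\le\gamma_k^2\,\E\big[2\|\v{d}_k\|^2+4\|\v{s}_k\|^2+2\|\v{h}_k\|^2\big].
\label{eq:drift2}
\end{align}
By Cauchy--Schwarz, $\|\v{a}_0+\sum_i z^i\v{a}_i\|^2\le2\|\v{a}_0\|^2+2\|\v{z}\|^2\sum_i\|\v{a}_i\|^2$ for any vectors $\v{a}_0,\dots,\v{a}_m$. Assumption \ref{as:exp}(a)--(c) and the independence of the samples therefore give
\begin{align}
\begin{aligned}
\E\|\v{d}_k\|^2&\le2C_F^2+2\|\v{C}_G\|^2\,\E\|\v{z}_k\|^2,\\
\E\|\v{s}_k\|^2&\le2(C_F^2+\sigma_F^2)+2\big(\|\v{C}_G\|^2+\|\v{\sigma}_G\|^2\big)\E\|\v{z}_k\|^2,\\
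\E\|\v{h}_k\|^2&\le\|\v{D}_G\|^2.
\end{aligned}
\label{eq:moments}
\end{align}
Substituting in \eqref{eq:drift2} and using \eqref{eq:P23} proves \eqref{eq:upper}.

\medskip
\noindent\emph{$\bullet$ Step (b) -- Proof of \eqref{eq:lower}:}
We have $\v{z}_{j+1}\ge\v{z}_j+\gamma_j\v{h}_j$ componentwise, and $\v{z}_1=0$. Hence
\begin{align}
\sum_{j<k}\gamma_j\,\E[\v{G}(\v{x}_{j+1})]\le\E[\v{z}_k].
\label{eq:queue}
\end{align}
Since $F-p_\star\ge-\v{z}_\star^\top\v{G}$ on $\Xset$ by \eqref{eq:mult}, and $\v{z}_\star\ge0$, it follows that
\begin{align}
R_k\ge-\E[\v{z}_\star^\top\v{z}_k].
\label{eq:regret}
\end{align}
Drop the first term of \eqref{eq:V}, apply \eqref{eq:regret}, and complete the square:
\begin{align}
\begin{aligned}
V_k&\ge\E\big[2\|\v{z}_k\|^2-4\v{z}_\star^\top\v{z}_k+4\|\bone+\v{z}_\star\|^2\big]\\
&=\E\big[\|\v{z}_k\|^2+4\,\bone^\top\v{z}_k+\|\v{z}_k-2(\bone+\v{z}_\star)\|^2\big].
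\end{aligned}
\label{eq:square}
\end{align}
This proves \eqref{eq:lower}.

\medskip
\noindent\emph{$\bullet$ Step (c) -- Solving the recursion:}
As $\v{z}_k\ge0$, \eqref{eq:upper} and \eqref{eq:lower} give $V_{k+1}\le(1+P_3\gamma_k^2)V_k+P_2\gamma_k^2$. Therefore
\[
V_{K+1}\le(P_1+P_2A_K)\prod_{k=1}^K(1+P_3\gamma_k^2)\le(P_1+P_2A_K)\,e^{P_3A_K}.
\]
Jensen's inequality, with \eqref{eq:V} in the first line and with \eqref{eq:queue} and \eqref{eq:lower} in the second, yields
\begin{align*}
4S_K\big(\E[F(\bar{\v{x}}_{K+1})]-p_\star\big)&\le4R_{K+1}\le V_{K+1},\\
4S_K\sum_{i=1}^m\big(\E[G^i(\bar{\v{x}}_{K+1})]\big)^+&\le4\,\E[\bone^\top\v{z}_{K+1}]\le V_{K+1}.
\end{align*}
This is \eqref{eq:main}. The bound \eqref{eq:MB} follows from $e^t\le1/(1-t)$ for $t<1$. For $\gamma_k=\gamma/\sqrt K$, we have $S_K=\gamma\sqrt K$ and $A_K=\gamma^2$. \qed

\begin{remark}
Madavan and Bose anticipate that the one-sample Jacobi update, $\v{h}_k:=\v{g}_{\omega_k}(\v{x}_k)$, needs a different argument from theirs. The proof above covers it. Replace $\v{x}_{j+1}$ by $\v{x}_j$ in $R_k$ and in \eqref{eq:queue}. The conditional mean of $\v{h}_k$ is now $\v{G}(\v{x}_k)$, so the difference of Lagrangians in \eqref{eq:drift} disappears, and the rest is unchanged. Theorem \ref{thm:exp} thus holds for that update with the average $S_K^{-1}\sum_{k=1}^K\gamma_k\v{x}_k$. Yan and Xu \cite{YX} earlier obtained the $O(1/\sqrt K)$ rate for an adaptive one-sample method on a compact domain.
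\end{remark}

\section{The method for \texorpdfstring{$\PCVaR$}{PCVaR} and its analysis}
\label{sec:cvar}

In this section $F$, $\v{G}$, $\Lcal$ and $p_\star$ refer to $\PCVaR$. The hypotheses are those of \cite[Assumption 3.1]{MB}.

\begin{assumption}
\label{as:cvar}
The following hold, with (a) and (b) required almost surely for all $\v{x}\in\Xset$ and all $i$.
\begin{enumerate}[label=(\alph*)]
\item $\|\nabla f_\omega(\v{x})\|\le C_F$ and $\|\nabla g^i_\omega(\v{x})\|\le C_G^i$.
\item $|g^i_\omega(\v{x})|\le D_G^i$.
\item $\Lcal$ has a saddle point $(\v{x}_\star,\v{z}_\star)$ in $\Xset\times\Rset_+^m$.
\end{enumerate}
\end{assumption}

Following \cite{RU,MB}, we treat the thresholds $u$ in \eqref{eq:cvar} as decision variables. For a random convex function $\phi_\omega$, let
\begin{align}
\psi^\phi_\omega(\v{x},u;\delta):=u+\frac{(\phi_\omega(\v{x})-u)^+}{1-\delta}=\max\Big\{u,\ \frac{\phi_\omega(\v{x})-\delta u}{1-\delta}\Big\},
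\label{eq:psi}
\end{align}
which is convex in $(\v{x},u)$. With $\v{y}=(\v{x},u^0,\dots,u^m)$ and $\Yset:=\Xset\times\Rset\times\prod_{i=1}^m[-D_G^i,D_G^i]$, we obtain an instance of $\PE$:
\begin{align*}
\begin{aligned}
\PE': \quad & \underset{\v{y}\in\Yset}{\text{minimize}} && \tilde F(\v{y}):=\E[\psi^f_\omega(\v{x},u^0;\alpha)],\\
& \text{subject to} && \tilde G^i(\v{y}):=\E[\psi^{g^i}_\omega(\v{x},u^i;\beta^i)]\le0,\quad i=1,\dots,m.
\end{aligned}
\end{align*}

Let $\v{y}_\star\in\Yset$ consist of $\v{x}_\star$ and thresholds that attain \eqref{eq:cvar} at $\v{x}_\star$. For constraint $i$, the function being minimized is continuous, nonincreasing for $u\le-D_G^i$ and increasing for $u\ge D_G^i$, so it has a minimizer in $[-D_G^i,D_G^i]$. For the objective, it is continuous, and it is coercive when $\alpha>0$.\footnote{For $\alpha=0$, attainment is presupposed in \cite{MB}, where \eqref{eq:cvar} is written as a minimum and $P_1$ depends on the minimizer. We adopt the same convention. If attainment fails, one can delete $u^0$ and use $f_\omega$ in place of $\psi^f_\omega$, and the proof below still applies.} As in \cite{MB}, the constant $P_1$ is that of the problem on which the algorithm runs, so here $P_1=2\|\v{y}_1-\v{y}_\star\|^2+4\|\bone+\v{z}_\star\|^2$.

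\begin{theorem}[Convergence for $\PCVaR$]
\label{thm:cvar}
Let Assumption \ref{as:cvar} hold, and define
\begin{align}
P_2(\alpha,\v{\beta}):=\frac{16(C_F^2+1)}{(1-\alpha)^2}+2\sum_{i=1}^m\Big(\frac{1+\beta^i}{1-\beta^i}D_G^i\Big)^2,\qquad
P_3(\alpha,\v{\beta}):=16m\sum_{i=1}^m\frac{(C_G^i)^2+1}{(1-\beta^i)^2}.
\label{eq:Pcvar}
\end{align}
Run Algorithm \ref{alg} on $\PE'$ with $\gamma_k=\gamma/\sqrt K$, where $\gamma>0$ and $\gamma^2P_3(\alpha,\v{\beta})<1$. Then, for every $i$,
\[
\E[F(\bar{\v{x}}_{K+1})]-p_\star\le\frac{\eta(\alpha,\v{\beta})}{\sqrt K},\qquad
\E[G^i(\bar{\v{x}}_{K+1})]\le\frac{\eta(\alpha,\v{\beta})}{\sqrt K},
\]
where $\eta(\alpha,\v{\beta}):=\frac{P_1+\gamma^2P_2(\alpha,\v{\beta})}{4\gamma(1-\gamma^2P_3(\alpha,\v{\beta}))}$. The same holds with both $16$ and $16m$ in \eqref{eq:Pcvar} replaced by $12$.
\end{theorem}

Apart from its last sentence, this is \cite[Theorem 3.1]{MB}.

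\begin{proof}
We check Assumption \ref{as:exp} for $\PE'$ and then apply Theorem \ref{thm:exp}.

\medskip
\noindent\emph{$\bullet$ Step (a) -- Bounds on $\psi_\omega$:}
These estimates are the ones used in \cite{MB}. By \eqref{eq:psi}, the subgradient of $\psi^\phi_\omega$ is $(0,1)$ or $(\nabla\phi_\omega(\v{x}),-\delta)/(1-\delta)$, or a convex combination of the two at a tie. If $\|\nabla\phi_\omega(\v{x})\|\le C$, its squared norm is at most $(C^2+1)/(1-\delta)^2$. If $|\phi_\omega(\v{x})|\le D$ and $|u|\le D$, then $|\psi^\phi_\omega|\le\frac{1+\delta}{1-\delta}D$. Hence $\PE'$ satisfies Assumption \ref{as:exp}(a)--(c) with $\sigma_F=0$, $\v{\sigma}_G=0$, and with
\[
\frac{C_F^2+1}{(1-\alpha)^2},\qquad\frac{(C_G^i)^2+1}{(1-\beta^i)^2},\qquad\frac{1+\beta^i}{1-\beta^i}D_G^i
\]
in the roles of $C_F^2$, $(C_G^i)^2$ and $D_G^i$. We may take the $\sigma$'s to be zero because Assumption \ref{as:exp}(b) only concerns second moments. Both versions of \eqref{eq:Pcvar} then satisfy \eqref{eq:P23}.

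\medskip
\noindent\emph{$\bullet$ Step (b) -- Passing between $\PCVaR$ and $\PE'$:}
By \eqref{eq:cvar},
\begin{align}
F(\v{x})\le\tilde F(\v{y}),\qquad\v{G}(\v{x})\le\tilde{\v{G}}(\v{y})\qquad\text{for all }\v{y}\in\Yset,
\label{eq:dom}
\end{align}
with equality at $\v{y}_\star$. The saddle point of $\Lcal$ satisfies \eqref{eq:mult}, so $\tilde{\v{G}}(\v{y}_\star)\le0$ and
\[
\tilde F(\v{y}_\star)=p_\star\le F(\v{x})+\v{z}_\star^\top\v{G}(\v{x})\le\tilde F(\v{y})+\v{z}_\star^\top\tilde{\v{G}}(\v{y})\qquad\text{for all }\v{y}\in\Yset.
\]
This is Assumption \ref{as:exp}(d) for $\PE'$. Theorem \ref{thm:exp} now bounds $\E[\tilde F(\bar{\v{y}}_{K+1})]-p_\star$ and each $\E[\tilde G^i(\bar{\v{y}}_{K+1})]$ by $\eta(\alpha,\v{\beta})/\sqrt K$. Applying \eqref{eq:dom} at $\bar{\v{y}}_{K+1}$ finishes the proof.
\end{proof}

\section{Conclusions and future work}
\label{sec:conc}

Both convergence theorems of \cite{MB} follow from an upper bound on the increments of one scalar sequence and a lower bound on its values. The bound on the multipliers, a separate stage of the original proof, is contained in the lower bound \eqref{eq:lower}. The same recursion covers arbitrary positive step sizes and the one-sample update.

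Like the theorems they reprove, our results bound the expected constraint values. In particular, the positive part in \eqref{eq:main} is taken after the expectation. It would be useful to know whether a pathwise version of \eqref{eq:V} gives equally short proofs of bounds on the expected positive part and of high-probability bounds.

\begin{thebibliography}{99}

\bibitem{RU}
R.~T. Rockafellar and S.~Uryasev.
Conditional value-at-risk for general loss distributions.
\emph{Journal of Banking \& Finance}, 26(7):1443--1471, 2002.

\bibitem{MB}
A.~N. Madavan and S.~Bose.
A stochastic primal-dual method for optimization with conditional value at risk constraints.
arXiv:1908.01086, 2019.

\bibitem{Neely}
M.~J. Neely.
A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs.
arXiv:1412.0791, 2014.

\bibitem{Xu}
Y.~Xu.
Primal-dual stochastic gradient method for convex programs with many functional constraints.
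arXiv:1802.02724, 2018.

\bibitem{BDL}
D.~Boob, Q.~Deng, and G.~Lan.
Stochastic first-order methods for convex and nonconvex functional constrained optimization.
arXiv:1908.02734, 2019.

\bibitem{YX}
Y.~Yan and Y.~Xu.
Adaptive primal-dual stochastic gradient method for expectation-constrained convex stochastic programs.
arXiv:2012.14943, 2020.

\bibitem{YN}
H.~Yu and M.~J. Neely.
A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs.
arXiv:1512.08370, 2015.

\bibitem{NY}
M.~J. Neely and H.~Yu.
Online convex optimization with time-varying constraints.
arXiv:1702.04783, 2017.

\bibitem{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{NO}
G.~Neu and N.~Okolo.
Dealing with unbounded gradients in stochastic saddle-point optimization.
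In \emph{International Conference on Machine Learning}, 2024.

\bibitem{AMW}
A.~Alacaoglu, Y.~Malitsky, and S.~J. Wright.
Towards weaker variance assumptions for stochastic optimization.
arXiv:2504.09951, 2025.

\bibitem{YLL}
K.~Yu, J.~Lee, and D.~Lee.
Constrained online convex optimization without Slater's condition.
arXiv:2606.31480, 2026.

\end{thebibliography}

\end{document}
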